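\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\diff}{\mathrm d}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P_\infty}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\title{Entropy Dissipation in DAISI using Bounded Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DAISI filter assimilates an observation by running a generative SDE backward
from the forecast and then forward with guidance. Andrae et al.\ show that, under
a uniform log-Sobolev inequality with constant $\lambda$, this step contracts
relative entropy by $e^{-4\lambda\epsilon}$ at noise level $\epsilon$, and
preserves it when $\epsilon=0$. Their proof differentiates the entropy along
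Fokker--Planck equations. We prove the same statement by differentiating its
Donsker--Varadhan lower bound along one bounded test function. The estimate then
follows from It\^o's formula in a single display. There is no integration by
parts, no drift term to cancel, and no use of the density of the forecast.
\end{abstract}

\section{Introduction}

Whenever an observation arrives, a filter must decide how much of its forecast to
keep. In DAISI \citep{andrae}, a noise level $\epsilon$ is one of the parameters
governing this decision. The forecast $\hat\pi_n$ is carried to a latent space by
the backward SDE of a generative prior $\PP$, and brought back by an SDE guided
towards the posterior $\PP^y$. The main theoretical result of
\citet[Proposition~E.1]{andrae} says that this round trip forgets the forecast
exponentially fast in $\epsilon$.

The usual route to such a result is to show that the derivative of the relative
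entropy equals $-\epsilon$ times the relative Fisher information. Nearly all the
work lies in that identity. It involves the logarithm and the gradient of an
unknown density, and so needs both a calculation and an analytic justification.
We bypass it, using ideas from hypercontractivity that are credited in
Section~\ref{sec:rw}.

\subsection{Contributions}
We give a proof of the DAISI estimate with the following features:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Full strength}, with the original hypotheses, the constant
$e^{-4\lambda\epsilon}$, and equality at $\epsilon=0$.
\item \textbf{One calculation}, in which the drift does not appear, covering both
the backward and the guided SDE.
\item \textbf{No regularity of the forecast}, since it is only ever integrated
against bounded functions.
\end{enumerate}

\section{Preliminaries}

\subsection{Stochastic Interpolants}\label{sec:si}
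Let $z_0\sim\mathcal N(0,I)$ and $z_1\sim\rho_1$ be independent in $\R^d$, and put
$z_t=\alpha_tz_0+\beta_tz_1$. The schedules $\alpha,\beta\in C^2([0,1])$ are
positive on $(0,1)$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$. Write
$\rho_t$ for the law of $z_t$, $p_t$ for its density, $s_t=\nabla\log p_t$ for the
score, and $b_t(z)=\E[\dot z_t\mid z_t=z]$ for the drift. The forward and backward
samplers, both written in increasing time, are
\begin{align}
\diff X_t&=(b_t+\epsilon s_t)(X_t)\,\diff t+\sqrt{2\epsilon}\,\diff W_t,
\label{eq:fwd}\\
\diff X_t&=(-b_{1-t}+\epsilon s_{1-t})(X_t)\,\diff t+\sqrt{2\epsilon}\,\diff W_t.
\label{eq:bwd}
\end{align}
Their coefficients are $C^1$ on $(0,1)\times\R^d$, because $p_t$ is a Gaussian
convolution (Appendix~\ref{app:si}).

We keep the setting in which the result is formulated
\citep[Sections~2.2, 2.3 and~3.1]{andrae}, namely the exact samplers of
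\citet[Sections~2.3 and~3.2]{albergo}. Both SDEs are well posed. Started from
$\rho_0$, \eqref{eq:fwd} has marginals $\rho_t$; started from $\rho_1$,
\eqref{eq:bwd} has marginals $\rho_{1-t}$. For $\epsilon=0$, their time-one flows
are mutually inverse maps.

\subsection{The DAISI Analysis Step}
Take $\rho_1=\PP$, and mark with a superscript $y$ the corresponding objects for
the posterior $\PP^y(\diff x)\propto p(y\mid x)\PP(\diff x)$. The \emph{guided
SDE} is \eqref{eq:fwd} with $b^y,s^y$ in place of $b,s$ (Appendix~\ref{app:si}).

With $t_{\min}=0$, the analysis step runs \eqref{eq:bwd} and then, with
independent noise, the guided SDE. We view the two stages as one Markov process
$(X_t)_{t\in[0,2]}$. Let $\mu_t$ be its marginals when $X_0\sim\hat\pi_n$, and
$\nu_t$ its marginals when $X_0\sim\PP$. The output of DAISI is, by definition,
$\pi^{\mathrm{DAISI}}_{n,0,\epsilon}=\mu_2$. Since $\rho_0=\rho_0^y$,
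\begin{equation}\label{eq:nu}
\nu_t=\rho_{1-t}\quad(0\le t\le1),\qquad \nu_t=\rho^y_{t-1}\quad(1\le t\le2).
\end{equation}

\subsection{Relative Entropy and Diffusions}
We use three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Donsker--Varadhan formula} \citep[Lemma~1.4.3]{dupuis}. For
probability measures on $\R^d$,
\[
\KL\mu\nu=\sup_g\Big\{\int g\,\diff\mu-\log\int e^g\,\diff\nu\Big\},
\]
where $g$ ranges over the bounded continuous functions or, equivalently, the
bounded Borel functions.
\item \emph{Data processing.} For any Markov kernel $K$, we have
$\KL{\mu K}{\nu K}\le\KL\mu\nu$. This follows from (F1) and Jensen's inequality.
\item \emph{Interior smoothness} \citep[Theorem~1 and the sufficient conditions
following it]{heath}. Let $\epsilon>0$, let $v$ be locally Lipschitz on
$[r,T]\times\R^d$, and suppose that solutions of
$\diff X_t=v(t,X_t)\,\diff t+\sqrt{2\epsilon}\,\diff W_t$ do not explode. For
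bounded continuous $g$, the function $u_t(x)=\E[g(X_T)\mid X_t=x]$ is continuous
on $[r,T]\times\R^d$ and $C^{1,2}$ on $(r,T)\times\R^d$.
\end{enumerate}
Fact (F3) is local and qualitative. It serves only to let us apply It\^o's formula.

\section{Entropy Dissipation}

\begin{proposition}[{\citealp[Proposition~E.1]{andrae}}]\label{prop:main}
Let $\lambda>0$. Suppose that, for every $t\in[0,1]$, both $\nu=\rho_t$ and
$\nu=\rho_t^y$ satisfy the log-Sobolev inequality
\begin{equation}\label{eq:lsi}
\KL Q\nu\le\frac1{2\lambda}\int\Big|\nabla\log\frac{\diff Q}{\diff\nu}\Big|^2\diff Q
\qquad\text{for all probability measures }Q.
\end{equation}
Then, for every forecast $\hat\pi_n$ and every $\epsilon\ge0$,
\begin{equation}\label{eq:main}
\KL{\pi^{\mathrm{DAISI}}_{n,0,\epsilon}}{\PP^y}\le
e^{-4\lambda\epsilon}\,\KL{\hat\pi_n}{\PP},
\end{equation}
and the two sides are equal when $\epsilon=0$.
\end{proposition}

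\begin{proof}
Put $H(t)=\KL{\mu_t}{\nu_t}$ and $c=2\lambda\epsilon$, so that \eqref{eq:main}
reads $H(2)\le e^{-2c}H(0)$. By (F2), $H$ is non-increasing. If $\epsilon=0$, the
analysis step is an invertible map, and (F2) applied to its inverse gives
$H(2)=H(0)$.

Let $\epsilon>0$. It suffices to prove
\begin{equation}\label{eq:step}
H(T)\le e^{-c(T-r)}H(r)\qquad\text{whenever }[r,T]\subset(0,1)\cup(1,2).
\end{equation}
Indeed, using this on $[\delta,1-\delta]$ and $[1+\delta,2-\delta]$, and
monotonicity elsewhere, gives $H(2)\le e^{-2c(1-2\delta)}H(0)$, and we let
$\delta\to0$.

Fix a bounded continuous $g$, let $u_t$ be as in (F3), and define
\[
f_t=e^{c(T-t)}u_t,\qquad
J(t)=\int f_t\,\diff\mu_t-\log\int e^{f_t}\diff\nu_t,\qquad
\diff Q_t=\frac{e^{f_t}\,\diff\nu_t}{\int e^{f_t}\diff\nu_t}.
\]
For either initial law, the Markov property makes $u_t(X_t)$ a bounded martingale.
Its It\^o differential is therefore
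$\sqrt{2\epsilon}\,\nabla u_t(X_t)\cdot\diff W_t$, with
$\E\int_r^T|\nabla u_t(X_t)|^2\diff t<\infty$. Hence, evaluating all functions at
$X_t$,
\begin{align*}
\diff f_t&=-cf_t\,\diff t+\sqrt{2\epsilon}\,\nabla f_t\cdot\diff W_t,\\
\diff e^{f_t}&=e^{f_t}\big(\epsilon|\nabla f_t|^2-cf_t\big)\diff t
+\sqrt{2\epsilon}\,e^{f_t}\nabla f_t\cdot\diff W_t.
\end{align*}
As $f$ is bounded, the $\diff t$ terms are integrable and the stochastic integrals
have mean zero. Take expectations, with $X_t\sim\mu_t$ in the first line and
$X_t\sim\nu_t$ in the second. This shows that $J$ is absolutely continuous and
that, for almost every $t$,
\begin{equation}\label{eq:key}
\begin{aligned}
J'(t)&=-c\int f_t\,\diff\mu_t+c\int f_t\,\diff Q_t
-\epsilon\int|\nabla f_t|^2\diff Q_t\\
&=-cJ(t)+\epsilon\Big(2\lambda\,\KL{Q_t}{\nu_t}-\int|\nabla f_t|^2\diff Q_t\Big)
\;\le\;-cJ(t).
\end{aligned}
\end{equation}
The second line uses
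$\KL{Q_t}{\nu_t}=\int f_t\,\diff Q_t-\log\int e^{f_t}\diff\nu_t$ and then
\eqref{eq:lsi}, which holds for $\nu_t$ by \eqref{eq:nu}. Thus $e^{ct}J(t)$ is
non-increasing. Since $f_T=g$, and $J(r)\le H(r)$ by (F1),
\[
\int g\,\diff\mu_T-\log\int e^g\,\diff\nu_T=J(T)\le e^{-c(T-r)}H(r).
\]
Taking the supremum over $g$ gives \eqref{eq:step}.
\end{proof}

\begin{remark}
The exponent in \eqref{eq:main} cannot be improved. Take $\PP=\mathcal N(0,I)$, a
likelihood that is constant in $x$, and
$(\alpha_t,\beta_t)=(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. Then $b_t=0$,
$s_t(z)=-z$, and \eqref{eq:lsi} holds with $\lambda=1$ \citep{gross}. The analysis
step sends $\mathcal N(m,I)$ to $\mathcal N(e^{-2\epsilon}m,I)$, so both sides of
\eqref{eq:main} equal $e^{-4\epsilon}|m|^2/2$.
\end{remark}

\subsection{Why is this proof simpler?}
The direct proof differentiates $H$. Even when organized most economically, it
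has to
\begin{enumerate}[label=(\alph*)]
\item write a Fokker--Planck equation for the density of $\mu_t$;
\item differentiate an integral containing the logarithm of that density;
\item integrate by parts over $\R^d$ and discard the boundary terms;
\item check that the terms containing the drift cancel.
\end{enumerate}
Steps (b) and (c) also require control of an unknown density at infinity, or an
approximation argument. \citet{andrae} carry them out formally.

Our proof replaces all four steps, and their justification, by the two It\^o
differentials preceding \eqref{eq:key}. The drift is absent because a conditional
expectation is a martingale, and integrability is automatic because that
martingale is bounded. The log-Sobolev inequality is applied to $Q_t$, whose
log-density with respect to $\nu_t$ is bounded and $C^2$, so the Fisher
information of $\mu_t$ never has to be defined.

\subsection{Related Works}\label{sec:rw}
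Proposition~\ref{prop:main} is due to \citet{andrae}, who follow the entropy method
of \citet{bakry}. A general formula for the derivative of the relative entropy
between two evolving densities is given by \citet{pavon}, assuming that boundary
terms vanish. For diffusion-model samplers, estimates of the form \eqref{eq:step}
were obtained in this way by \citet{nie} and \citet{schaeffer}. The latter justify
the calculation by assuming two-sided Gaussian bounds on the evolving densities
and polynomial growth of their scores, and they note that deducing these from the
data is nontrivial. \citet{fontbona} derive entropy dissipation from a martingale.
However, theirs is the likelihood ratio under time reversal, so the densities
remain part of the argument.

The device of varying an exponent in time so that \eqref{eq:lsi} applies belongs
to \citet{gross}. The part of \eqref{eq:key} that concerns $\nu_t$ is a
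time-inhomogeneous version of the exponential form of hypercontractivity of
\citet{bakry}. Proofs of hypercontractivity by stochastic calculus go back to
\citet{neveu}. Time-dependent reference measures are treated by \citet{angiuli}
and, using It\^o's formula, by \citet{cheng}, under dissipativity and curvature
conditions respectively. The link between hypercontractivity and entropy
contraction is due to \citet{ahlswede}. \citet{salez} gives a short duality proof
of it for a general measure-preserving kernel, and points out that duality avoids
the precautions needed to differentiate along a semigroup.

Closest to our argument, \citet{dugar} combine exponential hypercontractivity for
moving reference measures with the Donsker--Varadhan formula to analyze the JKO
scheme and the proximal sampler. Their Lemma~3.1 takes the differentiability of
the exponential moment, and a formula for its derivative, as hypotheses, and is
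applied to the Hopf--Lax and heat semigroups. We share this strategy and do not
claim it as new. Our contribution is to apply it to DAISI, where boundedness of the
martingale supplies the derivative for any locally Lipschitz non-explosive drift,
and to merge hypercontractivity and duality into the single inequality
$J'\le-cJ$.

\section{Conclusions}
The entropy estimate for DAISI can be proved without computing the rate of entropy
dissipation. Along a suitably rescaled conditional expectation, each
Donsker--Varadhan lower bound already decays at the required rate, and the entropy
inherits this decay as their supremum.

\section{Limitations \& Future Work}
The argument yields the contraction, but not the exact formula for $H'$, which
Proposition~\ref{prop:main} does not need. Like the original result, it concerns
$t_{\min}=0$, exact drifts and guidance, and a uniform log-Sobolev constant. With
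learned drifts or approximate guidance, \eqref{eq:nu} fails in general, and we
have not addressed the resulting error.

\appendix
\section{Details on Stochastic Interpolants}\label{app:si}
For completeness, we verify two standard statements used in the preliminaries; the
identities also appear in \citet[Appendix~A]{andrae}.

\paragraph{Smoothness of the coefficients.}
For $0<t<1$, we have $p_t(z)=\int\mathcal N(z;\beta_tx,\alpha_t^2I)\,\rho_1(\diff x)$.
This is positive and smooth in $(z,\alpha_t,\beta_t)$, since every derivative of
the kernel is bounded in $x$, locally uniformly in these parameters.
Differentiating in $z$ gives $\E[z_0\mid z_t=z]=-\alpha_ts_t(z)$. Substituting
$z_1=(z_t-\alpha_tz_0)/\beta_t$ into $\dot z_t$ then yields
\begin{equation}\label{eq:bs}
b_t(z)=\frac{\dot\beta_t}{\beta_t}\,z+\kappa_ts_t(z),\qquad
\kappa_t=\frac{\alpha_t(\dot\beta_t\alpha_t-\dot\alpha_t\beta_t)}{\beta_t}.
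\end{equation}
Hence $s$ and $b$ are $C^1$ on $(0,1)\times\R^d$ for any target $\rho_1$.

\paragraph{Guidance.}
By Bayes' rule, $p_t^y(z)\propto p_t(z)\,p(y\mid z_t=z)$. Together with
\eqref{eq:bs}, this gives
\[
s_t^y=s_t+\nabla\log p(y\mid z_t=\cdot\,),\qquad
b_t^y=b_t+\kappa_t\nabla\log p(y\mid z_t=\cdot\,),
\]
which are the guided score and drift of DAISI.

\end{document}
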